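# The Attainable Currents in Optimal Semiconductor Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The electron and hole contact currents which can be produced by a doping profile of unrestricted size are studied for the stationary drift diffusion model at fixed, pairwise distinct contact voltages. In three dimensions they are shown to form an explicit, relatively open polyhedron, for Shockley–Read–Hall, Auger or no recombination. The device geometry enters only through the volume. For the model without recombination, the attainable set of a one-dimensional diode is determined as well. In the same model, a simply connected planar device whose contacts are arcs attains the whole polyhedron if and only if the voltages are unimodal along its boundary.

**Key words.** Semiconductor design, drift diffusion, attainable set, recombination–generation, Dirichlet forms, Keller duality.

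**AMS(MOS) subject classification.** 35J57, 49J20, 82D37, 93B03.

## 1 Introduction

In optimal semiconductor design one fixes a working point and modifies the doping profile in order to bring the contact currents close to prescribed values. For the drift diffusion (DD) model, existence of minimizers, optimality conditions and algorithms are well developed [HP02, BP03, HP07, BPW08]. The total current does not distinguish the two carriers, which is a source of multiple minimizers. Hinze and Pinnau [HP05] therefore prescribe the electron and the hole current separately. In their computations the misfit decreases with the regularization parameter.

This raises the question of which electron and hole currents can be prescribed at all. To our knowledge it has not been addressed in the design literature.

The closest results concern linear conduction with a single carrier. Camar-Eddine and Seppecher [CS02] proved that in three dimensions the Mosco closure of the diffusion functionals consists of all Dirichlet forms. Response matrices of networks are characterized in [MS08], and those of circular planar resistor networks in [CIM98]. These results do not settle our question, for three reasons. One function has to serve two carriers, whose conductivities are essentially reciprocal. Recombination couples the carriers nonlinearly and may require volume. Finally, we ask for exact attainment.

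We give a complete answer in three dimensions, for any number of contacts at distinct voltages of any size and for both recombination laws considered in [HP05]. A current vector is attainable exactly if it decomposes into positive flows from higher to lower voltages such that the flows which change the carrier type fit into the volume of the device. In lower dimensions further restrictions appear, which we study without recombination. The product of the two currents of a one-dimensional diode is bounded independently of the doping, and a bound of the same form governs crossing currents in the plane.

Several tools are borrowed. The use of the potential as design variable is due to Burger and Pinnau [BP03]. Thin conducting fibres are used as in [CS02], and dilute inclusions as in [CM82]. The planar bound rests on Keller's duality [Kel64].

The rest of this section fixes the model. Section 2 states the main theorem. Section 3 provides a necessary and a sufficient condition for attainability, and Section 4 contains the three-dimensional construction. Dimensions one and two are treated in Section 5.

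### 1.1 The Drift Diffusion Model

In the scaling of [HP05], the densities $n,p$, the potential $V$ and the doping profile $C$ satisfy

$$\operatorname{div}J_n=R(n,p),\qquad J_n=\nabla n+n\nabla V,\tag{1.1a}$$

$$\operatorname{div}J_p=-R(n,p),\qquad J_p=-(\nabla p-p\nabla V),\tag{1.1b}$$

$$-\lambda^2\Delta V=n-p-C\tag{1.1c}$$

in $\Omega$. On the Ohmic contacts $\Gamma_D$ we require

$$n-p=\bar C,\qquad np=\delta^4,\qquad V=V_D\stackrel{\rm def}{=}U-\log(n/\delta^2),\tag{1.1d}$$

and on the remaining boundary $J_n\cdot\nu=J_p\cdot\nu=\nabla V\cdot\nu=0$. Here $\lambda,\delta>0$ are arbitrary and $\bar C$ is a reference profile. The following assumptions hold throughout.

- **A.1** $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded Lipschitz domain. The set $\Gamma_D$ is the union of $M\ge2$ nonempty, relatively open sets $\Gamma_i\subset\partial\Omega$ with positive mutual distances.
- **A.2** $\bar C\in H^1(\Omega)\cap L^\infty(\Omega)$, and $U=U_i$ on $\Gamma_i$ with constants $U_1>\dots>U_M$.
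- **A.3** With constants $a_0,a_1,a_2\ge0$ and $\tau_n,\tau_p>0$,
$$R(n,p)=\Big(\frac{a_0}{\tau_p(n+\delta^2)+\tau_n(p+\delta^2)}+a_1n+a_2p\Big)(np-\delta^4).$$

We distinguish three cases: **(R0)** $R=0$; **(R1)** pure Shockley–Read–Hall recombination, $a_0>0=a_1=a_2$; **(R2)** an Auger term is present, $a_1+a_2>0$.

A *state* is a weak solution of (1.1) with $n,p,V\in H^1(\Omega)\cap L^\infty(\Omega)$ and with $n,p$ bounded below by a positive constant.

### 1.2 Properties of the Continuity Equations

A *node* is a pair $\alpha=(k,i)$ consisting of a type $k\in\{n,p\}$ and a contact number $i$. We set $U_\alpha=U_i$ and define the current vector $I\in\mathbb R^{2M}$ by $I_\alpha=\int_{\Gamma_i}J_k\cdot\nu\,ds$. A pair $\chi=(\chi_n,\chi_p)\in H^1(\Omega)^2$ has *contact values* $z\in\mathbb R^{2M}$ if $\chi_k=z_{k,i}$ on $\Gamma_i$.

Introduce $\sigma=e^{-V}$ and the quasi-Fermi levels $\phi=(\phi_n,\phi_p)$ through

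$$n=\delta^2\sigma e^{\phi_n},\qquad p=\delta^2\sigma^{-1}e^{-\phi_p}.\tag{1.2}$$

Then $J_n=n\nabla\phi_n$, $J_p=p\nabla\phi_p$ and $R=\kappa(\phi_n-\phi_p)$. Here $\kappa$ is a continuous function of $(\sigma,\phi)$, which is positive except in case (R0). Put

$$\mathcal E(w,\chi)=\int_\Omega n\nabla w_n\cdot\nabla\chi_n+p\nabla w_p\cdot\nabla\chi_p+\kappa(w_n-w_p)(\chi_n-\chi_p)\,dx.$$

We abbreviate $\mathcal E(w)=\mathcal E(w,w)$, and a subscript restricts the domain of integration. The continuity equations and the weak definition of $I$ say that $\phi$ has contact values $(U_\alpha)$ and that

$$\mathcal E(\phi,\chi)=z\cdot I\quad\text{for every }z\text{ and every }\chi\text{ with contact values }z.\tag{1.3}$$

This makes sense for any $V\in L^\infty(\Omega)$. A bounded $\phi$ satisfying it is called a *solution for the potential $V$*.

Now freeze the coefficients of $\mathcal E$. We call $w$ *harmonic* if $\mathcal E(w,\chi)=0$ for all $\chi$ vanishing on $\Gamma_D$.

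**Lemma 1.1.** *Let $n,p>0$ and $n,p,1/n,1/p,\kappa\in L^\infty(\Omega)$, with either $\kappa=0$ or $\kappa>0$.*

*(a) For each $z$ there is exactly one harmonic pair with contact values $z$. It is the unique minimizer of $\mathcal E$ under these conditions and takes values in $[\min z,\max z]$.*

*(b) For bounded $w,\eta\in H^1(\Omega)^2$, with componentwise products,*

$$\mathcal E(\eta w)=\mathcal E(w,\eta^2w)+\int_\Omega nw_n^2|\nabla\eta_n|^2+pw_p^2|\nabla\eta_p|^2+\kappa w_nw_p(\eta_n-\eta_p)^2\,dx.$$

*(c) Let $g^\alpha$ be harmonic with the unit vector $e_\alpha$ as contact values. For $\alpha\ne\beta$ the number $G_{\alpha\beta}=-\mathcal E(g^\alpha,g^\beta)$ is positive, unless $\kappa=0$ and the types differ, in which case it vanishes.*

**Proof:** Part (a) follows from Poincaré's inequality and the fact that truncation does not increase $\mathcal E$. Part (b) is a pointwise identity.

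For (c), each component of $g^\alpha$ is a nonnegative supersolution of a scalar uniformly elliptic equation. By the weak Harnack inequality [GT01, Theorem 8.18] it is either positive or identically zero. The component of the type of $\alpha$ is therefore positive. If $\kappa>0$, the equation for the other component shows that it is positive too. If $\kappa=0$, the other component vanishes, which settles the exceptional case.

In all remaining cases $|g^\alpha-g^\beta|$ differs from $g^\alpha+g^\beta$ but has the same contact values. Hence

$$\mathcal E(g^\alpha+g^\beta)<\mathcal E(|g^\alpha-g^\beta|)\le\mathcal E(g^\alpha-g^\beta),$$

that is, $G_{\alpha\beta}>0$. ∎

In particular, every solution for a bounded potential satisfies $U_M\le\phi_n,\phi_p\le U_1$.

## 2 The Attainable Set

As in [HP05], the admissible profiles are $\mathcal C=\{C\in H^1(\Omega):C=\bar C\text{ on }\Gamma_D\}$. The *attainable set* is

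$$\mathcal A\stackrel{\rm def}{=}\{I\in\mathbb R^{2M}: I\text{ is the current vector of a state for some }C\in\mathcal C\}.$$

A *branch* is a pair of nodes $b=(\alpha,\beta)$ with $U_\alpha>U_\beta$. It is *pure* if the two types agree and *mixed* otherwise. In case (R0) only pure branches are admitted. Let

$$\rho(s)=\sup\{|R(n,p)|: n,p>0,\ np=\delta^4e^s\}.$$

For a mixed branch with nodes $(n,i)$ and $(p,j)$, in either order, set $\rho_b=\rho(U_i-U_j)$. In case (R2) we have $\rho_b=\infty$, and in case (R1)

$$\rho(s)=\frac{a_0\delta^2\,|e^s-1|}{\tau_n+\tau_p+2\sqrt{\tau_n\tau_p}\,e^{s/2}}.\tag{2.1}$$

With $1/\infty=0$ we define

$$\mathcal P\stackrel{\rm def}{=}\Big\{\sum_{b=(\alpha,\beta)}f_b\,(e_\alpha-e_\beta)\ :\ \text{all }f_b>0,\quad\sum_{b\text{ mixed}}\frac{f_b}{\rho_b}<|\Omega|\Big\}.\tag{2.2}$$

Let $\mathcal H$ be the span of the vectors $e_\alpha-e_\beta$ in (2.2). It is given by $\sum_iI_{n,i}=\sum_iI_{p,i}=0$ in case (R0) and by $\sum_\alpha I_\alpha=0$ otherwise. It contains every current vector, and $\mathcal P$ is a convex polyhedron which is open in $\mathcal H$.

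**Theorem 2.1.** *Assume A.1–A.3. Then $\mathcal A\subset\mathcal P$. If $d=3$, then $\mathcal A=\mathcal P$.*

Thus for $d=3$ the attainable set is convex. It is independent of $\lambda$, of $\bar C$, of the shape of $\Omega$ and of the position of the contacts.

**Remark 2.2.** For two contacts in case (R1), $\mathcal P$ consists of the $I\in\mathcal H$ with $I_{n,1},I_{p,1}>0$, $I_{n,2},I_{p,2}<0$ and

$$-|\Omega|\,\rho(U_2-U_1)<I_{n,1}+I_{n,2}<|\Omega|\,\rho(U_1-U_2).$$

**Remark 2.3.** Let $\Pi I\in\mathbb R^2$ be the electron and hole currents through a union $\Gamma_O$ of contacts. The cost functional of [HP05] is

$$Q_\gamma=\tfrac12|\Pi I-(I_n^*,I_p^*)|^2+\tfrac\gamma2\int_\Omega|\nabla(C-\bar C)|^2\,dx.$$

Inserting fixed designs shows that $\inf Q_\gamma\to\frac12\operatorname{dist}((I_n^*,I_p^*),\Pi\mathcal A)^2$ as $\gamma\to0$. For $d=3$ this limit is therefore the value of an explicit convex quadratic program.

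**Remark 2.4.** The set $\mathcal C$ imposes no bound on the doping, and the profiles constructed below are large and finely structured. We do not assert that the realizing state is unique or stable. The inclusion $\mathcal A\subset\mathcal P$ applies to all states, and hence also under any additional design constraint.

## 3 Necessary and Sufficient Conditions

### 3.1 The Necessary Condition

**Proposition 3.1.** *The current vector of every solution for a bounded potential belongs to $\mathcal P$.*

**Proof:** We have $\phi=\sum_\beta U_\beta g^\beta$ and $\sum_\beta g^\beta=(1,1)$. So (1.3) gives

$$I=\sum_{b=(\alpha,\beta)}G_{\alpha\beta}(U_\alpha-U_\beta)(e_\alpha-e_\beta),\tag{3.1}$$

with positive coefficients by Lemma 1.1. This settles (R0) and (R2).

Consider (R1) and suppose $I\notin\mathcal P$. There is a $z\in\mathcal H\setminus\{0\}$ with $z\cdot I\le\inf_{y\in\mathcal P}z\cdot y$. Since the infimum is finite, $z_\alpha\ge z_\beta$ on all pure branches. Evaluating it yields

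$$z\cdot I\le-\mu|\Omega|,\qquad\mu=\max_{b\text{ mixed}}\rho_b\,(z_\beta-z_\alpha)^+.\tag{3.2}$$

If $\mu=0$, then $z_\alpha\ge z_\beta$ on all branches, strictly on at least one. Then (3.1) contradicts (3.2), so $\mu>0$.

We extend $z$ to all intermediate voltages by a formula of McShane type [McS34]. Identify the node $(k,i)$ with the point $(k,U_i)$ of $\{n,p\}\times[U_M,U_1]$, and let $Z=\max z-\min z$. For $x=(k,s)$ and $y=(l,t)$ put

$$q(x,y)=\begin{cases}\min\{Z,\Lambda(s-t)^+\},&k=l,\\ \min\{Z,\mu/\rho(\pm(t-s))\},&k\ne l,\ s<t,\\ Z,&k\ne l,\ s\ge t,\end{cases}$$

where the sign is $+$ for $l=n$ and $-$ for $l=p$. By (2.1), for $k\neq l$ this is a nonincreasing Lipschitz function of $t-s$. Choose $\Lambda$ larger than these Lipschitz constants and than $Z/\min_i(U_i-U_{i+1})$. Then $z_\beta-z_\alpha\le q(\beta,\alpha)$ for all nodes. Consequently

$$\theta_k(s)=\min_\alpha\{z_\alpha+q((k,s),\alpha)\}$$

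is Lipschitz and nondecreasing, and $\theta_k(U_i)=z_{k,i}$.

For $k\ne l$ and $s<t$ we claim that $q(x,\alpha)\le q(x,y)+q(y,\alpha)$. If $\alpha$ has type $l$, this follows from

$$q(x,\alpha)\le\min\{Z,\ q(x,y)+\Lambda(t-U_\alpha)^+\}.$$

If $\alpha$ has type $k$, then either $U_\alpha>t$ and $q(x,\alpha)=0$, or $q(y,\alpha)=Z$. This proves the claim, and therefore $\theta_k(s)-\theta_l(t)\le q(x,y)$.

Since $R$ has the sign of $\phi_n-\phi_p$ and $|R|\le\rho(\phi_n-\phi_p)$, we obtain

$$R\,\big(\theta_n(\phi_n)-\theta_p(\phi_p)\big)\ge-\min\{\mu,Z|R|\}.$$

Insert $\chi=(\theta_n(\phi_n),\theta_p(\phi_p))$ in (1.3). The gradient terms are nonnegative, so

$$z\cdot I\ge-\int_\Omega\min\{\mu,Z|R|\}\,dx.$$

The function $|\phi_n-\phi_p|$ has zero trace on $\Gamma_D$, so its essential infimum is zero. Hence $Z|R|<\mu$ on a set of positive measure, which contradicts (3.2). ∎

### 3.2 The Sufficient Condition

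The next result turns approximate designs into exact ones. It does not require the continuity equations to be uniquely solvable.

**Proposition 3.2.** *Let $B\subset\mathcal H$ be the closed ball with centre $I^*$ and radius $\varepsilon$, and let $t\mapsto V_t$ be continuous from $B$ to $L^\infty(\Omega)$. Suppose that $|I-t|<\varepsilon$ for every $t\in B$ and every solution for $V_t$. Then $I^*\in\mathcal A$.*

**Proof:** Let $V^0\in H^1\cap L^\infty$ solve $\Delta V^0=0$ with $V^0=V_D$ on $\Gamma_D$ and homogeneous Neumann data elsewhere. Replace $V_t-V^0$ by zero within distance $2/m$ of $\partial\Omega$, and mollify at scale $1/m$. This gives $\varphi_t^m\in C_c^\infty(\Omega)$, and we set $V_t^m=V^0+\varphi_t^m$.

For large $m$ the family $V^m_t$ also satisfies the hypothesis. Otherwise, along a subsequence, there are $t_m\to t$ and solutions $\phi^m$ for $V^m_{t_m}$ with $|I^m-t_m|\ge\varepsilon$. These potentials are uniformly bounded and converge to $V_t$ in $L^1$. By Lemma 1.1(a), a further subsequence of $\phi^m$ converges weakly in $H^1$ and boundedly almost everywhere. Passing to the limit in (1.3) gives a solution for $V_t$ with $|I-t|\ge\varepsilon$, a contradiction.

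Fix such an $m$. Let $t\in B$ and let $\psi\in L^2(\Omega)^2$ take values in $[U_M,U_1]$. Evaluate the coefficients of $\mathcal E$ at $(V_t^m,\psi)$. Let $\phi$ be the harmonic pair with contact values $(U_\alpha)$, and define $I\in\mathcal H$ by (1.3). With the projection $P_B$ onto $B$, the map

$$(\psi,t)\mapsto\big(\phi,\ P_B(I^*+t-I)\big)$$

is a continuous and compact self-map of a closed convex set. By Schauder's theorem it has a fixed point. There $\phi$ is a solution for $V_t^m$, so $|t-I|<\varepsilon$ and the projection is inactive. It follows that $I=I^*$.

Finally, define $n,p$ by (1.2) with $V=V_t^m$ and set

$$C=n-p+\lambda^2\Delta\varphi_t^m.$$

Then $C\in H^1(\Omega)$, $C=\bar C$ on $\Gamma_D$, and $(n,p,V)$ is a state. ∎

## 4 Construction of Three-dimensional Devices

We now prove $\mathcal P\subset\mathcal A$ for $d=3$. Fix $I^*\in\mathcal P$. There are a closed ball $B\subset\mathcal H$ about $I^*$ and affine functions $f_b(t)$, positive on $B$, such that

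$$t=\sum_bf_b(t)(e_\alpha-e_\beta),\qquad\sum_{b\text{ mixed}}\frac{\max_Bf_b}{\rho_b}<|\Omega|.\tag{4.1}$$

We shall build $\sigma=e^{-V_t}$ so that each branch is realized by a separate element.

### 4.1 Two Building Blocks

A *resistor* for a pure branch $b=(\alpha,\beta)$ is a box $Y_b$ of length $l$ and cross section $A$. Its end faces are assigned to $\alpha$ and $\beta$. In the box we set

$$\sigma=\frac{f_b\,l}{\delta^2A\,(e^{U_\alpha}-e^{U_\beta})}\quad(\text{type }n),\qquad\frac1\sigma=\frac{f_b\,l}{\delta^2A\,(e^{-U_\beta}-e^{-U_\alpha})}\quad(\text{type }p).$$

Let $k$ be the type of $b$, and let $\chi_k$ be affine with end values $z_\alpha,z_\beta$. We have $J_n=\delta^2\sigma\nabla e^{\phi_n}$ and $J_p=-\delta^2\sigma^{-1}\nabla e^{-\phi_p}$. Integration along the axis therefore shows that

$$\int_{Y_b}J_k\cdot\nabla\chi_k\,dx\to f_b\,(z_\alpha-z_\beta)\tag{4.2}$$

whenever the traces of $\phi_k$ on the end faces tend to $U_\alpha$ and $U_\beta$ in $L^2$.

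The second block insulates both carriers. Let $\zeta$ be Lipschitz and $K\in\mathbb N$. The *laminate* has $\sigma=K$ where the fractional part of $K\zeta$ is less than $1/2$, and $\sigma=1/K$ elsewhere.

Define $S_n$ by $S_n(0)=0$, with $S_n'(s)=0$ where the fractional part of $Ks$ is less than $1/2$ and $S_n'(s)=2$ elsewhere. Put $S_p(s)=2s-S_n(s)$. Both functions fix the integers. With $c$ independent of $K$, in the laminate we have

$$|S_k(\zeta)-\zeta|\le\frac1K,\qquad\sigma|\nabla S_n(\zeta)|^2+\sigma^{-1}|\nabla S_p(\zeta)|^2\le\frac cK.\tag{4.3}$$

### 4.2 The Potential

The design depends on large numbers $K,L$ and small lengths $h,\ell,r$, where $h$ and $\ell$ are powers of $1/2$.

*Cells.* Each mixed branch $b$, with nodes $(n,i)$ and $(p,j)$, receives a cell $D_b\subset\Omega$. In case (R1) the cells are fixed, disjoint, finite unions of closed dyadic cubes with $\rho_b|D_b|>\max_Bf_b$. They exist by (4.1). In case (R2) they are cubes of side $h$ about fixed points.

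Let $R_b(\sigma)$ be the value of $R$ at $\phi=(U_i,U_j)$. On $D_b$ we choose a constant $\sigma=\sigma_b(t)$ with

$$|D_b|\,|R_b(\sigma_b(t))|=f_b(t).\tag{4.4}$$

This can be done continuously in $t$. In case (R1), $|R_b|$ decreases strictly from $\rho_b$ to $0$ to the right of its maximum. In case (R2), it eventually increases strictly to infinity as $\sigma\to\infty$ or as $\sigma\to0$, and $h$ is small.

*Buffers.* We put $\sigma=1$ on fixed neighbourhoods $N_i\subset\Omega$ of the contacts. Their closures are disjoint from each other and from the cells.

*Resistors.* For each pure branch we place a row of three cubes of side $h$ about a fixed point. The middle cube is the resistor $Y_b$. The two *end cubes* are assigned to the nodes of $b$. All fixed points are distinct and lie outside the closed buffers and the cells of case (R1).

*Laminate.* The rest of $\Omega$ carries the laminate of a fixed Lipschitz function $\zeta$. This function takes distinct constant integer values on the buffers and, in case (R1), on the cells.

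*Networks.* Finally we modify $\sigma$ on one set $W_\alpha$ for each node $\alpha=(k,i)$. Besides the end cubes assigned to $\alpha$, it has the following parts.

1. A *pad* at a fixed point of $\Gamma_i$, with different points for different nodes. This is the image of a cube of side $h$ under a fixed bi-Lipschitz boundary chart, with one face on $\Gamma_i$.
2. *Terminals.* Divide every cell into cubes of side $\ell$. In each cube place two balls of radius $\ell^2$, whose centres are at distance at least $\ell/4$ from each other and from the faces. Assign one ball to each node of the branch.
3. *Wires.* Join an interior point of every end cube and terminal of $\alpha$ to an interior point of its pad by a polygonal arc in $\Omega$. The wires are the $r$-neighbourhoods of these arcs.

Polygonal arcs do not disconnect a domain in $\mathbb R^3$. We may thus choose the arcs of $\alpha$ to avoid the closed resistors and the closed pads, end cubes, terminals and arcs of all other nodes. For small $r$ the sets $W_\alpha$ are disjoint, and each is a connected finite union of Lipschitz domains. We set $\sigma=L$ on the networks of type $n$ and $\sigma=1/L$ on those of type $p$.

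For fixed parameters, $t\mapsto V_t=-\log\sigma$ is continuous into $L^\infty(\Omega)$.

### 4.3 The Currents

Below, $c$ is independent of $t$ and of the five parameters. Given a quantity, take the supremum of its modulus over $t\in B$ and over all solutions for $V_t$. We call the quantity $o(1)$ if this supremum vanishes when upper limits are taken successively in the order

$$L\to\infty,\quad r\to0,\quad\ell\to0,\quad h\to0,\quad K\to\infty.$$

**Proposition 4.1.** *For every $z\in\mathbb R^{2M}$ we have $z\cdot I=z\cdot t+o(1)$.*

**Proof:** Since $U_M\le\phi\le U_1$, the densities $n$ and $p$ are comparable to $\sigma$ and $1/\sigma$. Moreover, $\kappa\le c(\sigma+1/\sigma)$ always, and $\kappa\le c/(\sigma+1/\sigma)$ in case (R1).

Let $D_b'$ be $D_b$ without the networks. There $\kappa\le c|R_b(\sigma_b)|$, so (4.4) gives $\int_{D_b'}\kappa\,dx\le c$.

We use two kinds of cutoff functions with values in $[0,1]$.

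- Let $P$ be a pad, a row of three cubes, or a cell of case (R2). Then $\omega_P$ equals $1$ on $P$, is supported in a ball of radius $ch$, and satisfies $|\nabla\omega_P|\le c/h$. Hence $\int|\nabla\omega_P|^2\le ch$.
- The function $\omega_\alpha$ equals $1$ within distance $r$ of the arcs of $\alpha$ and vanishes beyond distance $\sqrt r$. In between it is affine in the logarithm of the distance. Hence $\int|\nabla\omega_\alpha|^2\to0$ as $r\to0$.

For small $r$, $\omega_\alpha$ vanishes on the resistors and on the other networks. Let $N'$ be the part of the buffers where all cutoffs vanish. Let $O$ be the complement in $\Omega$ of $N'$, the resistors and the sets $D_b'$.

If $X$ is a buffer or a cell of case (R1), and $\zeta=m$ on $X$, put

$$\eta^X_k=(1-|S_k(\zeta)-m|)^+,\qquad k=n,p.$$

These functions equal $1$ on $X$ and vanish on the other such sets.

*Step 1: A test pair.* Let $\xi_i$ be a fixed Lipschitz function which equals $1$ near $\Gamma_i$ and vanishes outside $N_i$. Start with $\chi_k=\sum_iz_{k,i}\xi_i$. In case (R1), add $(z_{n,i}\eta_n^{D_b},z_{p,j}\eta_p^{D_b})$ for every cell. By (4.3) and the bound for $\kappa$ in case (R1), the energy in the laminate is at most $c/K$.

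To *blend* a function $u$ into $v$ by $\omega$ means to replace it by $(1-\omega)u+\omega v$. We make three modifications.

1. By $\omega_P$, blend $\chi$ into $(z_{n,i},z_{p,j})$ at each cell of case (R2). At each row of cubes, blend both components into the function which is affine from $z_\alpha$ to $z_\beta$ along the resistor and constant beyond its end faces.
2. For each node $\alpha=(k,i)$, blend $\chi_k$ into $z_\alpha$ by $\omega_\alpha$. Now $\chi_k=z_\alpha$ on all of $W_\alpha$.
3. Blend the other component into $z_\alpha$ by $\min\{1,L\operatorname{dist}(\cdot,\mathbb R^3\setminus W_\alpha)\}$.

The contact values remain $z$, and $|\chi|\le c$. On $O$ outside the networks, all coefficients are at most $cK$. The energy there is at most $c/K+cKh$ plus a term which vanishes with $r$.

On $W_\alpha$ the energy density is $O(1/L)$ for fixed $K,h,\ell,r$, except within distance $1/L$ of $\partial W_\alpha$. In that layer it is at most $cL+O(1/L)$. The volume of the layer is at most $c/L$ times the sum of the surface areas of the pieces of $W_\alpha$. Pads and end cubes contribute at most $ch^2$ to this sum, and terminals at most $c\ell^{-3}\ell^4$. The contribution of the wires vanishes with $r$. Thus

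$$\mathcal E_O(\chi)=o(1),\qquad\mathcal E_{N'}(\chi)\le c.\tag{4.5}$$

In a resistor we have $\chi_n=\chi_p$. The component of its own type has energy at most $c$, and the other has energy at most $ch^2$. On $D_b'$ we have $\chi=(z_{n,i},z_{p,j})$ outside the supports of the $\omega_\alpha$, and the gradient terms of the energy vanish with $r$.

Altogether $\mathcal E(\chi)\le c+o(1)$. Applying this with $z=(U_\alpha)$, Lemma 1.1(a) gives

$$\mathcal E(\phi)\le c+o(1).\tag{4.6}$$

*Step 2: The buffers.* Let

$$\eta=\eta^{N_i}\prod_P(1-\omega_P)\prod_\alpha(1-\omega_\alpha).$$

This pair vanishes on all cells, resistors and networks. By (4.3), its coupling term is at most $cK\cdot K^{-2}$. Together with the cutoff estimates this gives $\mathcal E(\eta)=o(1)$.

For $w=\phi-(U_i,U_i)$, the pair $\eta^2w$ vanishes on $\Gamma_D$. Lemma 1.1(b) yields $\mathcal E(\eta w)\le c\,\mathcal E(\eta)$. Since $\eta=(1,1)$ on $N'\cap N_i$, we conclude that $\mathcal E_{N'}(\phi)=o(1)$. By (4.5), (4.6) and the Cauchy–Schwarz inequality,

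$$\mathcal E_{O\cup N'}(\phi,\chi)=o(1).\tag{4.7}$$

*Step 3: The resistors.* For $\alpha=(k,i)$ we have $\int_{W_\alpha}|\nabla\phi_k|^2\le c\,\mathcal E(\phi)/L$, and $\phi_k=U_i$ on a face of the pad. By Poincaré's inequality, $\phi_k\to U_\alpha$ in $H^1(W_\alpha)$ as $L\to\infty$, uniformly in $t$ and in the solution. The traces on end cubes and terminals converge as well. From (4.2) and Step 1 we get

$$\mathcal E_{Y_b}(\phi,\chi)=f_b(t)(z_\alpha-z_\beta)+o(1).\tag{4.8}$$

*Step 4: The cells.* Consider a cube of side $\ell$ in $D_b$, and let $x_0$ be the centre of its terminal of type $n$. Call a point $x=x_0+s\vartheta$ of the cube, with $|\vartheta|=1$ and $s\ge\ell^2$, *visible* if the segment $[x_0,x]$ misses all networks of type $p$.

The first terminal and the shadow of the second occupy a fraction at most $c\ell^2$ of the cube. The arcs of type $p$ avoid $x_0$ and cast shadows of measure zero. Hence the measure of the shadows of their wires vanishes with $r$.

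For almost every visible point,

$$|\phi_n(x)-\phi_n(x_0+\ell^2\vartheta)|^2\le\ell^{-2}\int_{\ell^2}^s|\nabla\phi_n(x_0+s'\vartheta)|^2\,s'^2\,ds',$$

and $\sigma\ge\sigma_b$ along the segment if $L$ is large. Integrate over the visible points and sum over the cubes. The result is at most $c\,\ell\,\sigma_b^{-1}\mathcal E(\phi)$.

By Step 3, it follows that $\phi_n\to U_i$ in measure on $D_b$ under the first three limits, for fixed $K$ and $h$. In the same way $\phi_p\to U_j$. Thus $R\to R_b(\sigma_b)$ boundedly in measure on $D_b'$, while $|D_b\setminus D_b'|\to0$. As $R_b$ has the sign of $U_i-U_j$, (4.4) gives

$$\mathcal E_{D_b'}(\phi,\chi)=f_b(t)(z_\alpha-z_\beta)+o(1).\tag{4.9}$$

Adding (4.7)–(4.9) and using (1.3) and (4.1) proves the assertion. ∎

**Proof of Theorem 2.1:** Proposition 3.1 gives $\mathcal A\subset\mathcal P$. For $d=3$, apply Proposition 4.1 to the unit vectors $z$. The five parameters can then be fixed so that the hypothesis of Proposition 3.2 holds. Hence $I^*\in\mathcal A$. ∎

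## 5 Devices in One and Two Dimensions

In this section we assume $R=0$.

### 5.1 The One-dimensional Diode

**Theorem 5.1.** *Let $\Omega=(0,1)$, $R=0$ and $U=U_1-U_2$. A pair $(I_n,I_p)$ of currents at $\Gamma_1$ is attainable if*

$$I_n>0,\qquad I_p>0,\qquad I_nI_p<4\delta^4\sinh^2(U/2).\tag{5.1}$$

*No other pair is attainable, unless $V_D$ has the same value at both contacts. In that case exactly one point of the bounding hyperbola is added.*

**Proof:** Integrating the continuity equations gives the classical formulas

$$I_n=\frac{\delta^2(e^{U_1}-e^{U_2})}{\int_0^1e^V\,dx},\qquad I_p=\frac{\delta^2(e^{-U_2}-e^{-U_1})}{\int_0^1e^{-V}\,dx}.$$

The product of the denominators is at least $1$, with equality only for constant $V$. A constant potential is compatible with (1.1d) only in the stated case, and it is then realized by $C=n-p$.

Conversely, let $V=u\pm v$ on the two halves of $\Omega$, with $u\in\mathbb R$ and $v>0$. The denominators are $e^{\pm u}\cosh v$, so $(u,v)$ parametrizes the set (5.1) homeomorphically. Proposition 3.2 applies. ∎

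**Remark 5.2.** For the values $\delta^2=10^{-2}$ and $U=10$ used in [HP05], the bound in (5.1) is approximately $2.20$. The experiment there seeks to raise both currents by 50%. In the setting of Theorem 5.1, let $\bar V$ be the reference potential. The target is attainable if $\int e^{\bar V}\int e^{-\bar V}>9/4$. If this product is less than $9/4$, the misfit has a positive lower bound independent of $\gamma$. We have not evaluated the product for the profile of [HP05].

### 5.2 Planar Devices

Let $\Omega\subset\mathbb R^2$ be simply connected and let every contact be an arc. The $i$-th *link* is the pair $\Gamma_i,\Gamma_{i+1}$. Two links *cross* if their four contacts are distinct and alternate along $\partial\Omega$.

No two links cross exactly if $\Gamma_1,\dots,\Gamma_i$ are consecutive along the boundary for every $i$. This means that the cyclic sequence of voltages has only one local maximum, and we then call it *unimodal*. It is always so for $M\le3$. Put

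$$T_{k,i}=\sum_{j\le i}I_{k,j},\qquad F_{k,i}=(T_{k,i}-T_{k,i-1}-T_{k,i+1})^+.$$

Then $\mathcal P=\{I\in\mathcal H:T_{k,i}>0\text{ for }k=n,p,\ 1\le i<M\}$. In every decomposition (2.2), the flow on the branch from $(k,i)$ to $(k,i+1)$ is at least $F_{k,i}$. Indeed, every other branch counted in $T_{k,i}$ is also counted in $T_{k,i-1}$ or $T_{k,i+1}$.

**Theorem 5.3.** *Let $\Omega\subset\mathbb R^2$ be simply connected, let the contacts be arcs, and let $R=0$.*

*(a) If the links $i$ and $j$ cross, then every $I\in\mathcal A$ satisfies*

$$F_{n,i}\,F_{p,j}<\delta^4\,(e^{U_i}-e^{U_{i+1}})\,(e^{-U_{j+1}}-e^{-U_j}).\tag{5.2}$$

*For $M=4$ the right-hand side cannot be decreased.*

*(b) $\mathcal A=\mathcal P$ holds if and only if the voltages are unimodal.*

**Proof:** (a) Apply Lemma 1.1 with the coefficients $(\sigma,1/\sigma,0)$, for which $(e^{\phi_n},-e^{-\phi_p})$ is harmonic. Let $G^n$ and $G^p$ be the numbers $G_{\alpha\beta}$ for the electron nodes of link $i$ and the hole nodes of link $j$. As in (3.1),

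$$F_{n,i}\le\delta^2G^n(e^{U_i}-e^{U_{i+1}}),\qquad F_{p,j}\le\delta^2G^p(e^{-U_{j+1}}-e^{-U_j}).$$

It suffices to show that $G^nG^p<1$.

Write $g_l$ for the electron component of $g^{(n,l)}$, and let $g=g_i+g_{i+1}$. Since there are further contacts, $0\le g<1$. Let $w\in H^1(\Omega)$ be bounded, with $w=1$ on $\Gamma_i$ and $w=0$ on $\Gamma_{i+1}$. Both $gw$ and $gw^2$ agree with $g_i$ on $\Gamma_D$. Taking zero hole components, Lemma 1.1(a),(b) give

$$\mathcal E(g_i)\le\mathcal E(gw)=\mathcal E(g,g_i)+\int_\Omega\sigma g^2|\nabla w|^2\,dx.$$

Hence

$$G^n<\int_\Omega\sigma|\nabla w|^2\,dx.\tag{5.3}$$

Let $w$ minimize the right-hand side, with minimum $m$. The field $\sigma\nabla w$ is divergence free and has flux $m$ through $\Gamma_i$. Its normal trace vanishes on the two boundary arcs between $\Gamma_i$ and $\Gamma_{i+1}$. Its stream function $w^*$ is therefore constant on each of these arcs, the two constants differ by $m$, and $\int\sigma^{-1}|\nabla w^*|^2=m$.

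One arc contains $\Gamma_j$ and the other contains $\Gamma_{j+1}$. After a shift, a possible change of sign and truncation, $w^*/m$ is admissible in the hole version of (5.3). Thus $G^n<m$ and $G^p<1/m$, which proves (5.2).

Now let $M=4$. Take a small square in $\Omega$ and join its corners to the four gaps between the contacts by disjoint polygonal arcs. This can be done so that $\Omega$ is cut into the square and four Lipschitz domains, each adjoining one side of the square and one contact. Set $\sigma=1$ in the square, $\sigma=K$ in the two domains of link $i$, and $\sigma=1/K$ in those of link $j$.

Choose a Lipschitz pair $\chi$ with contact values $z$, independent of $K$ and affine in the square. We require $\chi_n$ to be constant on each domain of link $i$, and $\chi_p$ on each domain of link $j$. Its energy outside the square is $O(1/K)$, so $\mathcal E(\phi)$ stays bounded. Poincaré's inequality and (4.2) show that, as $K\to\infty$,

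$$I\to\delta^2(e^{U_i}-e^{U_{i+1}})(e_{n,i}-e_{n,i+1})+\delta^2(e^{-U_{j+1}}-e^{-U_j})(e_{p,j}-e_{p,j+1}).$$

This limit gives equality in (5.2). It lies in $\overline{\mathcal A}$ by the smoothing argument in the proof of Proposition 3.2.

(b) If two links cross, large flows on them give points of $\mathcal P$ which violate (5.2).

Suppose that no links cross, and let $B\subset\mathcal P$ be a closed ball about a given $I^*$. For $t\in B$ we have

$$t=\sum_{k}\sum_{i<M}T_{k,i}(t)\,(e_{k,i}-e_{k,i+1}),\qquad T_{k,i}(t)>0.$$

For each type $k$ and each link $i$, choose a strip in $\Omega$ from $\Gamma_i$ to $\Gamma_{i+1}$ which meets the boundary only there. Since no links cross, the strips can be chosen with disjoint closures. Let each consist of a rectangle, with a small ratio $\varepsilon_0$ of width to length, and two Lipschitz end pieces which continue its short sides.

Make the rectangle a resistor with flow $T_{k,i}(t)$. On the end pieces set $\sigma=K$ for $k=n$ and $\sigma=1/K$ for $k=p$. Let $\zeta$ be Lipschitz, equal to $i$ on $\Gamma_i$ and on the end pieces touching it, and affine on the rectangles. Fill the rest of $\Omega$ with its laminate.

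Let $\theta_k$ be the piecewise linear interpolant with $\theta_k(i)=z_{k,i}$. Let $\omega$ be the minimum of $1$ and $K$ times the distance to the complement of the rectangles. Test (1.3) with

$$\chi_k=\theta_k\big(\omega\zeta+(1-\omega)S_k(\zeta)\big).$$

For fixed strips, (4.3) shows that the energy outside the rectangles is $O(1/K)$. Inside them, $\nabla\chi_k$ is bounded, and $\chi_k$ equals the affine function $\theta_k(\zeta)$ outside a set of measure $O(1/K)$.

As $K\to\infty$, the upper limit of the energy in a rectangle is therefore at most $c$ for the component of its own type and at most $c\varepsilon_0^2$ for the other. Here $c$ is independent of the strips. It follows that $\limsup_K\mathcal E(\phi)\le c$. Poincaré's inequality on the end pieces and (4.2) then give

$$\limsup_{K\to\infty}\ \sup_{t\in B}|I-t|\le c\,\varepsilon_0.$$

Choose first $\varepsilon_0$ small and then $K$ large. Proposition 3.2 yields $I^*\in\mathcal A$. ∎

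**Remark 5.4.** We have not determined $\mathcal A$ for planar devices with crossing links, nor for $d\le2$ in the presence of recombination. In these cases $\mathcal P$ remains an outer bound.
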